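# Caching with Dual Costs: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In read-write caching, one pays for reading an item that is not cached and for writing an item that is. Dasgupta, Kumar, and Sarlós combine an $\alpha$-competitive caching algorithm with a $\beta$-competitive algorithm for two-state metrical task systems, and state that the combination is $(\alpha+\beta)$-competitive. We give a two-paragraph proof of the bound $\alpha+\beta$, for the same algorithm and arbitrary costs, under one proviso: the offline benchmarks of the caching problem and of the task system must pay the same price for dropping an item.

The original statement lacks this proviso, and we show that it is false as printed, even for unit costs. Under its hypotheses, our proof gives the ratio $\alpha+(1+\rho)\beta$ when each write cost is at most $\rho$ times the corresponding read cost. The coefficient of $\beta$ is best possible.

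## 1. INTRODUCTION

A cached copy makes reads cheap, but it has to be updated whenever the original changes. An item that is written often may therefore be worth evicting even when the cache has room for it. Dasgupta, Kumar, and Sarlós [2] formalized this tension as the *read-write caching* problem.

Their online algorithm divides the decision between two black boxes. A classical caching algorithm $\mathcal A$ selects the items for which there is room. For each item, a copy of a two-state metrical task system (MTS) algorithm $\mathcal B$ decides whether the item is worth its writes. An item is cached when both agree. The main theorem [2, Theorem 2] asserts that the competitive ratios $\alpha$ and $\beta$ of the two boxes add.

**Our contributions.** We analyze this algorithm by letting the offline opponent of $\mathcal B$ copy an arbitrary caching schedule. The argument in [2] passes through three offline optima, normalizes an optimal MTS solution, identifies its cost structure with that of caching, and uses monotonicity of the optimum under deletion of requests. Copying replaces all of these steps, and the proof needs no lemmas.

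Copying also reveals a missing term. An eviction is free in the caching problem of [2], while the matching move in the task system costs as much as a write. **The theorem as printed is false for this reason, so what we prove is a corrected statement.** Theorem 2 gives the factor $\alpha+\beta$ whenever the two benchmarks pay the same eviction fee. It has three consequences.

(i) Under the original hypotheses, the algorithm's read and write cost is at most $\alpha+\beta$ times an optimum that also pays a write cost per eviction.

(ii) The original conclusion holds if $\mathcal B$ is $\beta$-competitive against opponents that drop the item for free.

(iii) Under the original hypotheses and against the original optimum, the ratio is $\alpha+(1+\rho)\beta$, where $\rho$ bounds the ratio of write cost to read cost.

Section 5 shows that the coefficient $1+\rho$ in (iii) cannot be lowered for any $\rho>0$. For example, with unit costs, $\alpha=1$ and $\beta=3$, the ratio can be at least $6$.

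## 2. RELATED WORK

Apart from [2], the closest work is that of Khare and Young [4, Theorem 3.5] on caching with rental costs. They intersect the cache of a classical algorithm with an unbounded cache governed by ski rental, and obtain the sum of the two ratios. Intersecting two caches and charging each expense to one of them is an idea found in both papers. The first paragraph of our proof is a condensed form of [2, inequality (3)] and [4, Claim 3.2]. Our departure is in the comparison with the offline solution. We know of no other proof or correction of [2, Theorem 2].

Dropping an item once its writes have cost as much as a fetch goes back to the snoopy caching algorithms of Karlin et al. [3]. Related rules for rented cache space appear in [5, 6]. Task systems are due to Borodin, Linial, and Saks [1], and our counterexample uses a standard threshold rule of the kind found in [1, 3]. Our general lower bound uses random inputs, following Yao [7].

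## 3. PRELIMINARIES

The cache has $k$ slots and is initially empty. The input $\sigma$ is a sequence of reads and writes. A read of item $i$ costs $r_i\ge0$ if $i$ is absent when the request arrives (a *miss*). A write costs $w_i\ge0$ if $i$ is present when the request arrives (a *hit*). All other requests are free.

A *schedule* $S$ is an offline solution. On a read miss it fetches the item into a free slot, and between requests it may evict any items. Let $\mathrm{cost}(S)$ be its total cost and $R(S)$ the part spent on reads. The minimum of $\mathrm{cost}(S)$ is $\mathrm{OPT}(\sigma)$, the optimum of [2, Sections 3 and 5]. An online algorithm is *$c$-competitive* if its expected cost on every fixed $\sigma$ is at most $c\cdot\mathrm{OPT}(\sigma)$.

Given *fees* $f_i\ge0$, let $\mathrm{cost}_f(S)$ be $\mathrm{cost}(S)$ plus $f_i$ for each eviction of each item $i$. On any miss other than an item's first, the schedule may *decline* the item by returning the slot at once. A declined item counts as neither held nor evicted, so it incurs no fee. Let $\mathrm{OPT}_f(\sigma)$ be the minimum of $\mathrm{cost}_f(S)$. In particular, $\mathrm{OPT}_0=\mathrm{OPT}$. Fees apply only to the offline side.

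### 3.1 Caching algorithms

The classical algorithm $\mathcal A$ sees only the reads. It maintains a cache $C_{\mathcal A}$ of at most $k$ items, to which an item is added when it is read. Ignoring the writes turns any schedule $S$ into a classical solution of cost $R(S)$. If $\mathcal A$ is $\alpha$-competitive, we therefore have
$$\mathrm E[\mathrm{cost}_{\mathcal A}]\le\alpha R(S).\tag{1}$$

### 3.2 Two-state task systems

A *server* for item $i$ has states `in` and `out`, and starts `in`. A *task* is a pair $(c_{\tt in},c_{\tt out})$ of nonnegative numbers. On receiving a task, the server may switch state, paying $w_i$ to go `out` or $r_i$ to go `in`. It then pays the task's entry for its current state. The *read task* is $(0,r_i)$ and the *write task* is $(w_i,0)$.

Let $\mathcal B_i$ be the copy of an online algorithm $\mathcal B$ that runs with these switching costs. We call $\mathcal B$ a *$\beta$-competitive MTS algorithm* if, on every task sequence, the expected cost of each $\mathcal B_i$ is at most $\beta$ times the cost of any server.

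An *$f$-server* has one more option: at any time outside the service of a task, it may go from `in` to `out` for the fee $f_i$.

**DEFINITION 1.** *$\mathcal B$ is $\beta$-competitive under $f$ if, for every item $i$, every sequence of read and write tasks, and every $f$-server $P$,*
$$\mathrm E[\mathrm{cost}_{\mathcal B_i}]\le\beta\,\bigl(r_i+\mathrm{cost}(P)\bigr).$$

The term $r_i$ accounts for the first fetch and only weakens the requirement. When $f=w$, the extra option is useless, since such a move can be postponed to the next task or omitted. Hence every $\beta$-competitive MTS algorithm is $\beta$-competitive under $w$.

## 4. THE ONLINE ALGORITHM

The following is Algorithm 1 of [2], described by the cache that it maintains. If the black boxes are randomized, they use independent coins.

> **Algorithm $\mathcal D$.**
> On a read of $i$, pass the read to $\mathcal A$ and the read task to $\mathcal B_i$.
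> On a write of $i$, pass the write task to $\mathcal B_i$ if $i\in C_{\mathcal A}$.
> After each request, hold $C=\{i\in C_{\mathcal A}:\mathcal B_i\text{ is }{\tt in}\}$.

The algorithm respects the capacity, because $C_{\mathcal A}$ contains both $C$ and the item being read.

**THEOREM 2.** *Fix any fees $f$. Suppose that $\mathcal A$ is $\alpha$-competitive and $\mathcal B$ is $\beta$-competitive under $f$. Then, for every input $\sigma$ and every schedule $S$ for it,*
$$\mathrm E[\mathrm{cost}_{\mathcal D}]\le\alpha R(S)+\beta\,\mathrm{cost}_f(S).$$
*In particular, $\mathrm E[\mathrm{cost}_{\mathcal D}]\le(\alpha+\beta)\,\mathrm{OPT}_f(\sigma)$.*

**PROOF.** When a request for $i$ arrives, let $a\in\{0,1\}$ indicate that $i\in C_{\mathcal A}$, and let $b\in\{0,1\}$ indicate that $\mathcal B_i$ is `in`. On a read, $\mathcal D$ pays $r_i(1-ab)\le r_i(1-a)+r_i(1-b)$. The first term is what $\mathcal A$ pays. The second is at most what $\mathcal B_i$ pays, because from `out` both staying and switching cost $r_i$. On a write, $\mathcal D$ pays $w_iab$. If $ab=1$, then $\mathcal B_i$ receives the task while `in`, where both staying and switching cost $w_i$. Thus
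$$\mathrm{cost}_{\mathcal D}\le\mathrm{cost}_{\mathcal A}+\sum_i\mathrm{cost}_{\mathcal B_i}.\tag{2}$$

Now fix the coins of $\mathcal A$, which fixes all the task sequences. An item generates no task before its first read. For each item $i$ that is read, let $P_i$ be the $f$-server that waits `in` for the first read and *from then on is `in` exactly when $S$ holds $i$*. It pays $r_i$ at each later miss of $S$ on $i$, for switching if $S$ keeps the item and for service if $S$ declines it. It pays $w_i$ at each write hit of $S$ that is passed to $\mathcal B_i$, and $f_i$ at each eviction of $i$. It pays nothing else. The first read costs $S$ a further $r_i$, so $r_i+\mathrm{cost}(P_i)$ is at most the part of $\mathrm{cost}_f(S)$ spent on $i$. By Definition 1,
$$\sum_i\mathrm E[\mathrm{cost}_{\mathcal B_i}]\le\beta\,\mathrm{cost}_f(S).$$
Average this over the coins of $\mathcal A$, and substitute it and (1) into (2). □

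Taking $f=w$ gives the bounds that hold under exactly the hypotheses of [2].

**COROLLARY 3.** *Let $\mathcal A$ be $\alpha$-competitive and let $\mathcal B$ be a $\beta$-competitive MTS algorithm. Then $\mathrm E[\mathrm{cost}_{\mathcal D}]\le(\alpha+\beta)\,\mathrm{OPT}_w(\sigma)$. If $w_i\le\rho r_i$ for all $i$, then $\mathcal D$ is $(\alpha+(1+\rho)\beta)$-competitive.*

**PROOF.** Theorem 2 applies with $f=w$. Each eviction ends a stay in the cache that began with a miss on the same item. The fees of $S$ therefore total at most $\rho R(S)$, and $\mathrm{cost}_w(S)\le(1+\rho)\,\mathrm{cost}(S)$. □

### 4.1 The stateless version

Taking $f=0$ gives the ratio $\alpha+\beta$ against the original optimum. This case applies to the *ski-rental rule*, in which $\mathcal B_i$ goes `in` on every read task and goes `out` on the $\lceil r_i/w_i\rceil$-th consecutive write task.

A read resets this rule, and $\mathcal B_i$ receives no task between an eviction of $i$ from $C_{\mathcal A}$ and the next read of $i$. Its state is therefore needed only for items in $C_{\mathcal A}$. This is the stateless algorithm for which [2, Theorem 3] states the ratio $\alpha+5$ when $w_i\le r_i$. In that case we obtain $\alpha+3$.

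**COROLLARY 4.** *Suppose that $0<w_i\le\rho r_i$ for all $i$, that $\mathcal A$ is $\alpha$-competitive, and that $\mathcal B$ is the ski-rental rule. Then $\mathcal D$ is $(\alpha+\max\{3,1+\rho\})$-competitive.*

**PROOF.** Fix an item and omit its subscript. Put $m=\lceil r/w\rceil$ and $\beta=\max\{3,1+\rho\}$. Then $mw+r\le\beta r$, since $mw<2r$ if $w<r$, and $m=1$ otherwise.

Cut the task sequence after each read. On a piece consisting of $\ell$ writes and a read, a $0$-server pays at least $\min\{\ell w,r\}$. Indeed, if it serves any of these tasks `out`, it must pay $r$ by the end of the piece. The rule pays $\ell w<r$ if $\ell<m$. Otherwise it pays $mw+r\le\beta r$, and $\ell w\ge r$. In both cases it pays at most $\beta\min\{\ell w,r\}$.

The writes after the last read cost the rule at most $mw\le\beta r$. So the rule is $\beta$-competitive under $f=0$, and Theorem 2 applies. □

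## 5. LOWER BOUNDS

The results of this section are not used above. They show that the correction is necessary.

**THEOREM 5.** *Let $k=1$, let all items have costs $r,w>0$, and put $\rho=w/r$. Let $\tau$ be any integer with $\tau\min\{r,w\}\ge r+w$, and put $\beta=\tau+1$. There are a $1$-competitive $\mathcal A$ and a $\beta$-competitive MTS algorithm $\mathcal B$ for which the competitive ratio of $\mathcal D$ is at least $(1+\rho)\beta>1+\beta$, even if an additive constant is allowed.*

**PROOF.** With one slot, keeping the last item read is $1$-competitive. Let this be $\mathcal A$.

*The algorithm $\mathcal B$.* Subtracting the smaller entry of a task from both entries lowers the cost of all servers equally. We may thus assume that every task has a zero entry. Let $p({\tt in})=w$ and $p({\tt out})=r$ be the prices of leaving the two states. In phase $j$, the algorithm stays in its state $x_j$ as long as the $x_j$-entries of the phase's tasks sum to at most $\tau p(x_j)$. The task that takes the sum above this threshold ends the phase: $\mathcal B$ switches and serves it for free.

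*Its ratio.* Put $q_j=p(x_j)$ for a finished phase. For an unfinished last phase with sum $c$, put $q_j=c/\tau\le p(x_j)$. Then $\mathcal B$ pays at most $\beta q_j$ in phase $j$, so it suffices to show that every server $P$ pays at least $\sum_jq_j$.

Say that $P$ *escapes* phase $j$ if it serves some task of that phase outside $x_j$. If it does not escape, its service cost in the phase is at least $\tau q_j\ge q_j$. If there is also a next phase, then $\tau q_j\ge r+w\ge q_j+q_{j+1}$, so this service cost covers both terms.

For every $j$ not covered in this way, $P$ escapes phase $j$, and either $j=1$ or $P$ also escapes phase $j-1$. Accordingly, $P$ is in state $x_j$ at the start or at its first escape in phase $j-1$. It has left $x_j$ by its first escape in phase $j$, so it pays $p(x_j)\ge q_j$ for a switch in between. These switches are distinct for distinct $j$. Hence $\mathcal B$ is $\beta$-competitive.

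*The input.* Use a single item, and repeat $n$ times a block of $\beta$ reads followed by $\beta$ writes. The algorithm $\mathcal B$ goes `out` on the last write of each block and returns on the last read of the next. For $\mathcal D$, every write is a hit and every read after the first block is a miss. So
$$\mathrm{cost}_{\mathcal D}\ge(n-1)\beta(r+w).$$
A schedule that evicts the item after the last read of each block pays $nr$. Letting $n$ grow gives the ratio $(1+\rho)\beta$. This exceeds $1+\beta$ because $\beta w>r$. □

The choice $r=w=1$ and $\tau=2$ gives the example in the introduction. The input also locates the faulty step in [2], which is inequality (2) there. That inequality bounds the sum of the MTS optima by $\mathrm{OPT}$. Here the MTS optimum is at least $(n-1)(r+w)$, whereas $\mathrm{OPT}\le nr$.

No other online algorithm can avoid a dependence on $w/r$.

**THEOREM 6.** *For a single item with costs $r,w>0$, no online algorithm, deterministic or randomized, has competitive ratio below $1+w/r$, even if an additive constant is allowed.*

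**PROOF.** Draw $n$ independent requests, each a write with probability $p=r/(r+w)$ and a read otherwise. Whether or not the item is cached, the next request costs an online algorithm $pw=(1-p)r$ in expectation. A schedule that keeps the item through each run of reads and then evicts it pays $r$ per run. Its expected cost is at most $r+np(1-p)r$. As $n$ grows, the ratio of $n(1-p)r$ to this bound tends to $1/p=1+w/r$. □

## 6. CONCLUSIONS

The additive bound rests on two observations. Every expense of the intersected cache is an expense of one of the black boxes, and every schedule supplies an opponent for each box. The ratios add when the schedule and the opponent that copies it pay the same for an eviction. With the prices of [2] they do not, and the coefficient of $\beta$ becomes $1+\rho$. We have not determined the best competitive ratio for read-write caching as a joint function of $k$ and $\rho$.
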